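\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Meas}{\mathcal{M}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Alg}{\mathcal{B}}
\newcommand{\RHP}{\overline{\C_0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wout}{w_{\mathrm{out}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\inte}{int}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
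\newtheorem{assumption}[thrm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title[Exact criteria for BIBO stability]{Exact criteria for BIBO stability and its robustness in coupled 1-D hyperbolic boundary control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider bounded-input bounded-output (BIBO) stability of 1-D hyperbolic boundary control systems with arbitrary bounded in-domain coupling, whose input and output together determine all boundary values. For systems with a $C^1$ diagonalisation, BIBO stability holds and persists under small changes of the speeds and the boundary conditions if and only if there is no eigenvalue in the closed right half-plane and a radius of Hale--Silkowski type is less than one. For arbitrary $C^1$ Hamiltonians we characterise persistence under small changes of the Hamiltonian in $W^{1,1}$, the coupling in $L^1$ and the boundary conditions. Of three conjectures by Schwenninger and Wierzba, we prove one and disprove two.
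\end{abstract}

\maketitle

\section{Introduction}
Transmission lines, open channels, strings and beams are described by first order hyperbolic equations on an interval, actuated and measured at its end points \cite{BC,JZ}. A common form of these equations, which includes the linear port-Hamiltonian systems, is
\[
\frac{\partial x}{\partial t}=P_1\frac{\partial}{\partial\xi}(\Ham x)+P_0(\Ham x).
\]
Exponential decay of their energy has been studied in depth \cite{JZ,TW}. An energy estimate, however, does not limit the peak values of the output $y$. For this one needs \emph{BIBO stability}, that is, a bound of the supremum norm of $y$ by that of the input $u$. It holds exactly when the transfer function is the Laplace transform of a finite measure \cite{SWZ}, a condition which is rarely visible from the coefficients. Its relation to exponential stability for abstract systems is discussed in \cite{AW,SWZ}.

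For the above equations the question was taken up by Schwenninger and Wierzba \cite{SW}. They assume that $P_1\Ham$ has a $C^1$ diagonalisation and that the zero order term $P_0^D$ of the diagonal system vanishes, so that waves interact only through a boundary reflection matrix $M$. Their main result \cite[Thm.~29]{SW} gives three sufficient conditions for BIBO stability, the simplest being $\|M\|_{\ell^\infty\to\ell^\infty}<1$. They leave the case $P_0^D\neq0$ open and state three conjectures.

Several other lines of work are close to ours. If $P_0^D=0$, the system is a difference equation. Its stability under variations of the delays is decided by the Hale--Silkowski criterion \cite[Sec.~9.6]{HV}, \cite[Ch.~3]{BC}, and its exponential stability in $L^p$ does not depend on $p$ \cite{BFLP,CMS}. Neves, Ribeiro and Lopes \cite{NRL} and Lichtner \cite{Li} compare coupled systems at high frequencies with decoupled ones, under hypotheses restricting how the speeds may coincide. Lyapunov functions give sufficient conditions for estimates in the supremum norm \cite{BCH}. Finally, Beli, Ignat and Zuazua \cite{BIZ} use rationally independent travel times to exclude cancellations in a layered string.

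We allow every bounded $P_0$. As in \cite{SW}, input and output together are assumed to determine all boundary values. Our main result, Theorem~\ref{thm:main}, applies to all systems with a $C^1$ diagonalisation, however their speeds meet. It involves a number $r_*$, computed from $M$ and from the coupling between waves of equal speed. If $r_*<1$ and there is no eigenvalue in the closed right half-plane, then the system is BIBO stable. These two conditions are necessary for a uniformly dense set of speeds. They are also equivalent to BIBO stability of all systems with nearby speeds and boundary conditions.

Theorem~\ref{thm:structural} assumes only $\Ham\in C^1$ and allows perturbations of $\Ham$ in $W^{1,1}$, of $P_0$ in $L^1$ and of the boundary conditions. BIBO stability survives all small perturbations of this kind exactly when the speeds are everywhere distinct and the two conditions above hold. We also show that BIBO stability itself is equivalent to exponential stability for a class containing all systems of \cite[Thm.~29]{SW} and all systems with piecewise analytic $\Ham$ (Theorem~\ref{thm:exp}). For uncoupled systems or separated smooth speeds, this last statement is close to the results quoted above.

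Section~\ref{sec:class} introduces the systems and reduces BIBO stability to the inversion of one scalar measure. Section~\ref{sec:measure} evaluates the characters of the measure algebra on it. The main theorem is proved in Section~\ref{sec:main}, and the diagonalisation is dropped in Section~\ref{sec:nondiag}. We return to the conjectures in Section~\ref{sec:conclusion}.

\subsection{Notation}
Coefficients and their perturbations have entries in $\K\in\{\R,\C\}$. Real systems are complexified in spectral arguments. We write $\C_0=\{\re s>0\}$, $\T$ for the unit circle and $|E|$ for Lebesgue measure. For matrices, $r(\cdot)$ is the spectral radius, $\circ$ the entrywise product, $I$ the identity and $\mathbf 1$ the matrix of ones.

Let $\Meas$ be the convolution algebra of finite complex Borel measures on $\R$, with the total variation norm, and let $\Lap\mu(s)=\int e^{-st}\dd\mu(t)$. The image of $\mu$ under a map $\phi$ is $\phi_*\mu$. An \emph{$L$-subalgebra} is a closed subalgebra of $\Meas$ that contains, with $\mu$, every finite measure absolutely continuous with respect to $|\mu|$. A \emph{character} is a nonzero multiplicative linear functional. We use two classical facts.
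\begin{enumerate}
\item[(M1)] A measure is invertible in $\Meas$ if and only if no character vanishes on it. A character of $\Meas$ either annihilates $L^1(\R)$ or has the form $\mu\mapsto\Lap\mu(i\omega)$ with $\omega\in\R$ \cite{Ru}.
\item[(M2)] If $\mu\in\Meas$ has no singular continuous part and $\inf_{\omega\in\R}|\Lap\mu(i\omega)|>0$, then $\mu$ is invertible (Wiener and Pitt \cite{WP}, see also \cite[Ch.~4]{GLS}).
\end{enumerate}

\section{The system class}\label{sec:class}
We study the systems
\begin{equation}\label{eq:system}
\begin{gathered}
\frac{\partial x}{\partial t}=P_1\frac{\partial}{\partial\xi}(\Ham x)+P_0(\Ham x)\qquad\text{on }[a,b]\times[0,\infty),\\
u(t)=W_B\begin{bmatrix}(\Ham x)(b,t)\\(\Ham x)(a,t)\end{bmatrix},\qquad
y(t)=W_C\begin{bmatrix}(\Ham x)(b,t)\\(\Ham x)(a,t)\end{bmatrix}
\end{gathered}
\end{equation}
under the standing hypotheses of \cite{SW}.

\begin{assumption}\label{ass:class}
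\begin{enumerate}
\item $P_1\in\K^{n\times n}$ is self-adjoint and invertible, and $P_0\in L^\infty([a,b],\K^{n\times n})$.
\item $\Ham\in L^\infty([a,b],\K^{n\times n})$ is self-adjoint and uniformly positive definite.
\item $W_B,W_C\in\K^{n\times2n}$, and $W=\left[\begin{smallmatrix}W_B\\W_C\end{smallmatrix}\right]$ is invertible.
\item The operator $Ax=P_1(\Ham x)'+P_0\Ham x$, defined on those $x$ with $\Ham x\in H^1$ and $W_B\left[\begin{smallmatrix}(\Ham x)(b)\\(\Ham x)(a)\end{smallmatrix}\right]=0$, generates a $C_0$-semigroup on $X=L^2([a,b],\K^n)$.
\end{enumerate}
\end{assumption}

Such a system is called a \emph{hyperbolic boundary control system} (hBCS), and $\Ham$ its \emph{Hamiltonian}. Exponential stability always refers to the semigroup on $X$.

\begin{dfntn}
An hBCS is \emph{BIBO stable} if there is $c>0$ such that $\|y\|_{L^\infty(0,t)}\le c\|u\|_{L^\infty(0,t)}$ for all $t>0$ and all classical solutions with $x(0)=0$ and $u\in C_c^\infty([0,\infty),\K^n)$.
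\end{dfntn}

Let $\Psi^s_\xi$, with $\Psi_a^s=I$, be the fundamental solution of
\begin{equation}\label{eq:ode}
v'=P_1^{-1}(s\Ham^{-1}-P_0)v,
\end{equation}
and put
\[
N(s)=W_B\begin{bmatrix}\Psi_b^s\\I\end{bmatrix},\qquad \Delta(s)=\det N(s),\qquad
\mathbf G(s)=W_C\begin{bmatrix}\Psi_b^s\\I\end{bmatrix}N(s)^{-1}.
\]
The zeros of $\Delta$ are the eigenvalues of $A$, and $\mathbf G$ is the transfer function \cite[Prop.~8]{SW}. By \cite[Thm.~3.4]{SWZ}, an hBCS is BIBO stable if and only if $\mathbf G$ agrees on some right half-plane with the Laplace transform of a finite measure on $[0,\infty)$.

\subsection{Stability in terms of the fundamental solution}
In this subsection we suppose that
\begin{equation}\label{eq:B}
\sup\{\|\Psi^s_\xi\| : \xi\in[a,b],\ |\re s|\le\alpha\}<\infty\qquad\text{for all }\alpha>0.
\end{equation}
By the formulas of Liouville and Cramer, the same then holds for $(\Psi^s_\xi)^{-1}$. Condition \eqref{eq:B} is satisfied if $\Ham\in C^1$. Indeed, $\Ham^{-1}P_1^{-1}\Ham^{-1}$ is self-adjoint, so solutions of \eqref{eq:ode} obey $|(v^*\Ham^{-1}v)'|\le C(1+|\re s|)|v|^2$.

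For contraction semigroups the following lemma is due to Trostorff and Waurick \cite[Thm.~3.5]{TW}, whose argument we adapt.

\begin{lmm}\label{lem:exp}
An hBCS satisfying \eqref{eq:B} is exponentially stable if and only if $\inf_{0\le\re s\le\alpha}|\Delta(s)|>0$ for every $\alpha>0$.
\end{lmm}
\begin{proof}
By the theorems of Gearhart--Pr\"uss and Hille--Yosida, exponential stability means that $(s-A)^{-1}$ exists and is bounded on each of these strips. The condition on $\Delta$ means the same for $N(s)^{-1}$.

Write $W_B=[W_1\ W_2]$. The equation $(s-A)x=f$ is equivalent to
\[
(\Ham x)(\xi)=\Psi^s_\xi(v_0-g(\xi)),\quad g(\xi)=\int_a^\xi(\Psi_\eta^s)^{-1}P_1^{-1}f(\eta)\dd\eta,\quad N(s)v_0=W_1\Psi_b^sg(b).
\]
So a bound for $N^{-1}$ gives a bound for the resolvent.

Conversely, let the resolvent be bounded on a strip and let $v_0\in\C^n$. As $W_B$ is onto, there is an affine function $p$ with $W_1\Psi_b^sp(b)+W_2p(a)=N(s)v_0$ and $\|p\|_{C^1}\le C|N(s)v_0|$. Then $x=\Ham^{-1}\Psi^s(v_0-p)$ lies in the domain of $A$, and $(s-A)x=P_1\Psi^sp'$. Hence $|v_0|\le C(\|x\|_X+\|p\|_\infty)\le C'|N(s)v_0|$ on the strip.
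\end{proof}

\begin{prpstn}\label{prop:general}
An hBCS satisfying \eqref{eq:B} is BIBO stable if and only if
\begin{enumerate}
\item it is exponentially stable,
\item $\Psi_b^s=\Lap\psi(s)$ for a compactly supported $\psi\in\Meas^{n\times n}$, and
\item the resulting measure $d$ with $\Lap d=\Delta$ is invertible in $\Meas$.
\end{enumerate}
In this case $\inf_{\RHP}|\Delta|>0$, the inverse of $d$ is carried by $[0,\infty)$, and $d$ has an atom at the left end point of its support.
\end{prpstn}
\begin{proof}
Let the system be BIBO stable. Since
\[
\begin{bmatrix}\Psi_bN^{-1}\\N^{-1}\end{bmatrix}=W^{-1}\begin{bmatrix}I\\\mathbf G\end{bmatrix},
\]
both $\Psi_bN^{-1}$ and $N^{-1}$ are transforms of finite measures on $[0,\infty)$. Thus $\Delta\,\Lap h=1$ for a finite measure $h$ on $[0,\infty)$, first on some half-plane and then on $\RHP$ by continuation. It follows that $|\Delta|\ge1/\|h\|$ there, and Lemma~\ref{lem:exp} gives (1).

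The function $\log(\|h\||\Delta|)$ is nonnegative and harmonic on $\C_0$, continuous on $\RHP$ and bounded on $i\R$. By the Herglotz representation it equals $\beta\re s+O(1)$ for some $\beta\ge0$. So $|e^{\beta s}\Lap h(s)|$ lies between two positive constants on $\C_0$. The upper bound shows that $h$ is carried by $[\beta,\infty)$. The lower bound, for $s\to+\infty$, shows that $c=h(\{\beta\})\neq0$.

Write $h=c\,\delta_\beta*(\delta_0-\kappa)$ with $\kappa$ carried by $(0,\infty)$. For large $\alpha$ we have $\|e^{-\alpha t}\kappa\|<1$. Therefore $\Delta$ is, for $\re s\ge\alpha$, the absolutely convergent transform of the locally finite measure $d=c^{-1}\delta_{-\beta}*\sum_{k\ge0}\kappa^{*k}$, whose support begins with an atom. Then
\[
\Psi_b=\Delta\,(\Psi_bN^{-1})\adj(N^{-1})
\]
is the transform of a locally finite measure as well. But $\Psi_b$ is entire of exponential type and bounded on $i\R$. By the Paley--Wiener--Schwartz theorem this measure has compact support. This proves (2), and $d*h=\delta_0$ gives (3).

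Now assume (1)--(3). By Cramer's rule $\mathbf G=\Lap g$ on $i\R$ for some $g\in\Meas^{n\times n}$. For a classical solution with $x(0)=0$ and compactly supported input, $x$ and $\partial_tx$ decay exponentially. We may thus transform \eqref{eq:system} on $i\R$ and obtain $y=g*u$, with $u$ and $y$ extended by zero. Every $u\in C_c^\infty((0,\infty),\K^n)$ admits such a solution \cite[Ch.~11]{JZ}, so $g$ is carried by $[0,\infty)$. The BIBO estimate follows.
\end{proof}

\section{An approach to BIBO stability via the measure algebra}\label{sec:measure}
\subsection{The diagonal system}
A \emph{diagonalisation} consists of an absolutely continuous, pointwise invertible matrix function $V$ and a measurable $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with
\[
P_1^{-1}\Ham^{-1}V=V\Lambda\qquad\text{almost everywhere on }[a,b].
\]
The $\lambda_j$ are real, bounded and bounded away from zero. They are the reciprocals of the characteristic speeds. The substitution $v=Vw$ turns \eqref{eq:ode} into
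\begin{equation}\label{eq:diag}
w'=(s\Lambda+q)w,\qquad q=-V^{-1}(V'+P_1^{-1}P_0V)\in L^1.
\end{equation}
We put
\[
\tau_j(\xi)=\int_a^\xi\lambda_j(\eta)\dd\eta,\qquad\phi_{jk}=\tau_j-\tau_k,\qquad E_{jk}=\{\xi:\lambda_j(\xi)=\lambda_k(\xi)\}.
\]
By the area formula, $\int_{\phi_{jk}^{-1}(B)}|\phi_{jk}'|\dd\xi=0$ for every Borel null set $B$. Hence
\begin{equation}\label{eq:ac}
(\phi_{jk})_*(f\dd\xi)\in L^1(\R)\qquad\text{if }f\in L^1(a,b)\text{ vanishes on }E_{jk}.
\end{equation}

For a bounded measurable matrix function $\theta$, let $Y^s[\theta]$ be the value at $b$ of the solution of
\[
Y'=(s\Lambda+\theta\circ q)Y,\qquad Y(a)=I.
\]
Then $\Psi_b^s=V(b)Y^s[\mathbf 1]V(a)^{-1}$. Factoring out $\diag(e^{s\tau_j(\xi)})$ gives
\begin{equation}\label{eq:gauge}
Y^{\sigma+s}[\theta]=\diag(e^{s\tau_j(b)})\,Y^\sigma[\theta\circ e^{-s\phi}],\qquad e^{-s\phi}:=(e^{-s\phi_{jk}})_{j,k}.
\end{equation}
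We shall repeatedly use that solutions of linear differential equations converge uniformly when their coefficients converge weakly in $L^1$. This follows from Gronwall's lemma and the Arzel\`a--Ascoli theorem.

\subsection{Evaluating characters}
The next lemma rests on \v Sre\u\i der's description of characters by bounded functions \cite{Sr}. Let $\mu_{jk}=(\phi_{jk})_*(|q_{jk}|\dd\xi)$.

\begin{lmm}\label{lem:char}
Suppose that a diagonalisation exists, and let $\Alg$ be an $L$-subalgebra containing all $\delta_{\pm\tau_j(b)}$ and all $\mu_{jk}$.
\begin{enumerate}
\item Condition \eqref{eq:B} holds, and $\Psi_b=\Lap\psi$ for a compactly supported $\psi\in\Alg^{n\times n}$.
\item Let $\chi$ be a character of $\Alg$ and $z_j=\chi(\delta_{-\tau_j(b)})$. Then $z\in\T^n$, and there are functions $|\theta_{jk}|\le1$, unique almost everywhere on $\{q_{jk}\neq0\}$, such that
\begin{equation}\label{eq:theta}
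\chi\big((\phi_{jk})_*(f|q_{jk}|\dd\xi)\big)=\int_a^bf\theta_{jk}|q_{jk}|\dd\xi,\qquad f\in L^1(|q_{jk}|\dd\xi).
\end{equation}
Applied entrywise, $\chi(\psi)=V(b)\diag(z)Y^0[\theta]V(a)^{-1}$.
\end{enumerate}
\end{lmm}
\begin{proof}
(1) Picard iteration gives
\begin{equation}\label{eq:series}
Y^0[\theta]_{jk}=I_{jk}+\sum_{p\ge1}\ \sum_{\substack{j_0,\dots,j_p\\j_0=k,\ j_p=j}}\ \int_{a<\xi_1<\dots<\xi_p<b}\ \prod_{i=1}^p(\theta_{j_ij_{i-1}}q_{j_ij_{i-1}})(\xi_i)\dd\xi_i .
\end{equation}
By \eqref{eq:gauge}, each term contributes to $Y^s[\mathbf 1]_{jk}$ the transform of the image of $\prod_iq_{j_ij_{i-1}}(\xi_i)\dd\xi_i$, restricted to the simplex, under the map
\[
-\tau_j(b)+\sum_{i=1}^p\phi_{j_ij_{i-1}}(\xi_i)=-\sum_{i=0}^p\int_{\xi_i}^{\xi_{i+1}}\lambda_{j_i}(\eta)\dd\eta,\qquad\xi_0=a,\quad\xi_{p+1}=b.
\]
This map is bounded by $(b-a)\max_j\|\lambda_j\|_\infty$. The terms of order $p$ have total variation at most $(\sum_{j,k}\|q_{jk}\|_{L^1})^p/p!$. Thus $\psi$ is finite and compactly supported. The same bounds hold on every $[a,\xi]$, which gives \eqref{eq:B}.

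Fix $j_0,\dots,j_p$ and let $\gamma$ be the product of the measures $|q_{j_ij_{i-1}}|\dd\xi_i$. For $f\in L^1(\gamma)$ let $\mu_f$ be the image of $f\gamma$ under $\sum_i\phi_{j_ij_{i-1}}(\xi_i)$. The map $f\mapsto\mu_f$ is a contraction. If $f$ is a product of functions of one variable, then $\mu_f$ is a convolution of elements of $\Alg$. Such products span a dense subspace, so $\mu_f\in\Alg$ for all $f$. Hence $\psi\in\Alg^{n\times n}$.

(2) Characters have norm one. This gives $|z_j|=1$ and, by duality, \eqref{eq:theta}. By multiplicativity, the identity $\chi(\mu_f)=\int f\prod_i\theta_{j_ij_{i-1}}(\xi_i)\dd\gamma$ holds for products $f$, and so for all $f$. Summing the terms yields \eqref{eq:series}.
\end{proof}

\subsection{Systems for which exponential stability suffices}
\begin{thrm}\label{thm:exp}
Consider an hBCS for which $[a,b]$ splits into finitely many compact intervals, each with a diagonalisation such that
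\begin{equation}\label{eq:thin}
q_{jk}=0\quad\text{almost everywhere on }E_{jk}\setminus\inte E_{jk},\qquad j\neq k.
\end{equation}
Then BIBO stability, exponential stability and the condition $\inf_{\RHP}|\Delta|>0$ are equivalent.
\end{thrm}
\begin{proof}
The function $\phi_{jk}$ is constant on each component of $\inte E_{jk}$. By \eqref{eq:ac} and \eqref{eq:thin}, $\mu_{jk}$ therefore belongs to the $L$-subalgebra of measures without singular continuous part. Apply Lemma~\ref{lem:char}(1) on each interval and multiply the fundamental solutions. This shows that \eqref{eq:B} holds and that the entries of $\psi$, and thus $d$, belong to this subalgebra. If the system is exponentially stable, then $d$ is invertible by Lemma~\ref{lem:exp} and (M2), and Proposition~\ref{prop:general} gives BIBO stability. The remaining implications are contained in Proposition~\ref{prop:general} and Lemma~\ref{lem:exp}.
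\end{proof}

\begin{rmrk}\label{rem:analytic}
Condition \eqref{eq:thin} holds for every $P_0$ if the sets $E_{jk}$ have boundaries of measure zero. This covers all $\Ham$ that are real analytic on each of finitely many closed subintervals. Indeed, Rellich's theorem \cite[Sec.~II.6]{Ka} gives $\Ham^{-1/2}P_1^{-1}\Ham^{-1/2}=O\Lambda O^*$ with $O$ unitary and $O,\Lambda$ analytic, and we take $V=\Ham^{1/2}O$.
\end{rmrk}

\section{A criterion for arbitrary coupling and speeds}\label{sec:main}
We now give up \eqref{eq:thin}. Throughout this section the following holds.

\begin{assumption}\label{ass:diag}
A diagonalisation with $V,\Lambda\in C^1$ is given, ordered so that $\lambda_j>0$ for $j\le m$ and $\lambda_j<0$ for $j>m$.
\end{assumption}

This is \cite[Assumption~18]{SW}. In the notation used there, $V=P_1^{-1}S^{-1}P_1^D$ and $q=-P_1^DP_0^D$. Split $w=(w_+,w_-)$ after the $m$-th component and set $\win=(w_+(b),w_-(a))$ and $\wout=(w_+(a),w_-(b))$. There are unique matrices $K,L$ with
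\[
W_B\begin{bmatrix}V(b)w(b)\\V(a)w(a)\end{bmatrix}=K\win-L\wout.
\]
The operator $A$ generates a semigroup if and only if $K$ is invertible \cite[Thm.~1.5]{JMZ}, \cite[Prop.~20, Rem.~21]{SW}. The reflection matrix of \cite{SW} is $M=K^{-1}L$. For invertible block diagonal $\Phi=\diag(\Phi_+,\Phi_-)$, inserting $w(b)=\Phi w(a)$ gives
\begin{equation}\label{eq:det}
\det\left(W_B\begin{bmatrix}V(b)\Phi V(a)^{-1}\\I\end{bmatrix}\right)
=\frac{\det K\det\Phi_+}{\det V(a)}\,\det\big(I-M\diag(\Phi_+^{-1},\Phi_-)\big).
\end{equation}

\subsection{The radius $r_*$}
\begin{dfntn}\label{def:radius}
A pair $(z,\theta)$ is \emph{admissible} if $z\in\T^n$ and, almost everywhere,
\[
\theta_{jj}=1,\qquad|\theta_{jk}|\le1,\qquad(\lambda_j-\lambda_k)\theta_{jk}=0.
\]
Then $\Phi=\diag(z)Y^s[\theta]$ is block diagonal, and we define
\[
U^s(z,\theta)=\diag(\Phi_+^{-1},\Phi_-),\qquad r_*=\max_{(z,\theta)\text{ admissible}}r\big(MU^0(z,\theta)\big).
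\]
\end{dfntn}

Thus the coupling between two waves is deleted where their speeds differ, and receives an arbitrary complex weight of modulus at most one where they agree. The admissible pairs form a weak* sequentially compact set. Hence the set $\mathcal U$ of all $U^0(z,\theta)$ is compact, and the maximum exists.

\begin{lmm}\label{lem:halfplane}
There are $C,c>0$ such that $\|U^s(z,\theta)\|\le Ce^{-c\re s}$ and $r(MU^s(z,\theta))\le r_*$ for all admissible pairs and all $s\in\RHP$.
\end{lmm}
\begin{proof}
The first bound is Gronwall's lemma for $|w_\pm|^2$, applied from $b$ to $a$ in the first block and from $a$ to $b$ in the second. Let $\rho>r_*$. Cauchy's formula on the circle of radius $\rho$ and compactness of $\mathcal U$ give
\begin{equation}\label{eq:powers}
\|(MU)^k\|\le C_\rho\rho^k,\qquad U\in\mathcal U,\ k\ge0.
\end{equation}
By \eqref{eq:gauge}, $U^{i\omega}(z,\theta)\in\mathcal U$ for real $\omega$. The Phragm\'en--Lindel\"of principle extends \eqref{eq:powers} to the bounded holomorphic function $(MU^s(z,\theta))^k$ on $\C_0$. Take $k$-th roots and let $k\to\infty$, then $\rho\downarrow r_*$.
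\end{proof}

The criterion we aim at is
\begin{equation}\label{eq:crit}
A\text{ has no eigenvalue in }\RHP\qquad\text{and}\qquad r_*<1.
\end{equation}

\subsection{Sufficiency}
\begin{prpstn}\label{prop:suff}
Let an hBCS satisfy Assumption~\ref{ass:diag} and \eqref{eq:crit}. Consider a sequence of systems, indexed by $\nu$, with the same $P_1$ and $W_C$, satisfying Assumptions~\ref{ass:class}(1), \ref{ass:class}(2) and \ref{ass:diag}. Suppose that
\[
V_\nu\to V\text{ in }W^{1,1},\quad\Lambda_\nu\to\Lambda\text{ uniformly},\quad P_{0,\nu}\to P_0\text{ in }L^1,\quad W_{B,\nu}\to W_B.
\]
Then the $\nu$-th system is a BIBO stable hBCS for all large $\nu$.
\end{prpstn}
\begin{proof}
We have $K_\nu\to K$, so the systems are hBCS for large $\nu$. Moreover $M_\nu\to M$, and $q_\nu\to q$ in $L^1$.

\emph{Step 1: the radius.} A weak* limit of pairs admissible for the $\nu$-th systems is admissible for the given one, because $\Lambda_\nu\to\Lambda$ uniformly. Applying this to maximising pairs shows that $\limsup r_{*,\nu}\le r_*<1$.

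\emph{Step 2: large real parts.} Choose $c>0$ below all $|\lambda_{j,\nu}|$ and use maximum norms. By uniform integrability of the $q_\nu$,
\[
\delta(\sigma)=\sup_{\nu,\xi}\int_a^be^{-c\sigma|\xi-\eta|}\|q_\nu(\eta)\|\dd\eta\longrightarrow0\qquad(\sigma\to\infty).
\]
Let $w$ solve the $\nu$-th equation \eqref{eq:diag} with $\re s=\sigma\ge0$. Variation of constants, from $b$ for $w_+$ and from $a$ for $w_-$, gives
\[
\|w\|_\infty\le|\win|+\delta(\sigma)\|w\|_\infty,\qquad|\wout|\le e^{-c\sigma(b-a)}|\win|+\delta(\sigma)\|w\|_\infty.
\]
Hence there is $\alpha$, independent of $\nu$, such that $\|w\|_\infty\le4|\win-M_\nu\wout|$ for $\sigma\ge\alpha$. So $N_\nu^{-1}$ is bounded, and $|\Delta_\nu|$ is bounded away from zero, on $\re s\ge\alpha$.

\emph{Step 3: the remaining strip.} Suppose that $\Delta_\nu(\sigma_\nu+i\omega_\nu)\to0$ along a subsequence, with $\sigma_\nu\in[0,\alpha]$ and $\sigma_\nu\to\sigma$. A finite accumulation point of $(\omega_\nu)$ would give an eigenvalue of $A$ in $\RHP$. So $|\omega_\nu|\to\infty$. Passing to a further subsequence, we have $e^{i\omega_\nu\tau_{j,\nu}(b)}\to z_j$, and $e^{-i\omega_\nu\phi_\nu}\to\theta$ weak*. For $f\in C_c^1(a,b)$,
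\[
\int_a^bf(\lambda_j-\lambda_k)\theta_{jk}\dd\xi=\lim_\nu\int_a^bf\phi_{jk,\nu}'e^{-i\omega_\nu\phi_{jk,\nu}}\dd\xi
=\lim_\nu\frac1{i\omega_\nu}\int_a^bf'e^{-i\omega_\nu\phi_{jk,\nu}}\dd\xi=0.
\]
Thus $(z,\theta)$ is admissible. By \eqref{eq:gauge}, the matrices $Y_\nu^{\sigma_\nu+i\omega_\nu}[\mathbf 1]$ converge to $\diag(z)Y^\sigma[\theta]$. Now \eqref{eq:det} gives $\det(I-MU^\sigma(z,\theta))=0$, contrary to Lemma~\ref{lem:halfplane}. Together with Step~2 and Lemma~\ref{lem:exp}, this proves exponential stability for large $\nu$.

\emph{Step 4: inversion.} Fix a large $\nu$ and drop the index. By Proposition~\ref{prop:general} and Lemma~\ref{lem:char}(1), it remains to show that $\chi(d)\neq0$ for every character $\chi$ of $\Meas$. As $\Delta$ has no zero on $i\R$, (M1) lets us assume that $\chi$ annihilates $L^1(\R)$. By \eqref{eq:ac} and \eqref{eq:theta}, the pair $(z,\theta)$ of Lemma~\ref{lem:char}(2) can then be chosen admissible. By \eqref{eq:det}, $\chi(d)$ is a nonzero multiple of $\det(I-MU^0(z,\theta))$, which is nonzero by Step~1.
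\end{proof}

\subsection{Necessity}
For the converse, every admissible pair has to come from a character. This requires a continuous analogue of rational independence of the travel times.

\begin{dfntn}\label{def:indep}
Given Borel sets $F_{jk}$ for $j\neq k$, let $\mathcal C_p$ consist of all tuples $c=((\xi_i,j_i,k_i))_{i=1}^p$ with $\xi_1<\dots<\xi_p$, $j_i\neq k_i$ and $\xi_i\in F_{j_ik_i}$. The set $\mathcal C_0$ contains only the empty tuple. The speeds are \emph{independent} if one can choose $F_{jk}\subset E_{jk}$ with $|E_{jk}\setminus F_{jk}|=0$ such that
\[
\pi(\ell,c)=\sum_{j=1}^n\ell_j\tau_j(b)+\sum_{i=1}^p\phi_{j_ik_i}(\xi_i)
\]
is injective on $\Z^n\times\bigcup_{p\ge0}\mathcal C_p$.
\end{dfntn}

The construction of characters below follows an idea of Hewitt and Kakutani \cite{HK}.

\begin{prpstn}\label{prop:nec}
If a BIBO stable hBCS satisfies Assumption~\ref{ass:diag} and has independent speeds, then $r_*<1$.
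\end{prpstn}
\begin{proof}
\emph{Step 1: a subalgebra.} By the Lusin--Souslin theorem \cite[Sec.~15.A]{Ke}, an injective Borel map between standard Borel spaces has Borel range and Borel inverse. So the sets $B_p=\pi(\Z^n\times\mathcal C_p)$ are disjoint Borel sets. They are invariant under the group $B_0$, which is dense in $\R$ if $n\ge2$. Put
\[
\mu=\sum_{j\neq k}(\phi_{jk})_*(1_{F_{jk}}\dd\xi).
\]
This measure has no atoms, since $\phi_{jk}$ is injective on $F_{jk}$. Almost all $p$-tuples of points have distinct entries, so $\mu^{*p}$ is carried by $B_p$.

Each $\mu^{*p}$ is singular. Otherwise $n\ge2$, and $\mu^{*(p+1)}$ would have a nonzero absolutely continuous part too. Then $B_p$ and $B_{p+1}$ would be disjoint sets of positive measure invariant under a dense group, which Lebesgue's density theorem excludes.

Let $\mathcal A$ consist of the finite measures absolutely continuous with respect to $\sum_{t\in B_0,\,p\ge0}\delta_t*\mu^{*p}$. Then $\mathcal A$ and the direct sum $\Alg=\mathcal A\oplus L^1(\R)$ are $L$-subalgebras. By \eqref{eq:ac}, Lemma~\ref{lem:char} applies to $\Alg$. In particular $d\in\Alg$.

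\emph{Step 2: the inverse $h$ of $d$ lies in $\Alg$.} By Proposition~\ref{prop:general}, $d=c_0\delta_{t_0}*(\delta_0-\kappa)$ with $c_0\neq0$ and $\kappa$ carried by $(0,\infty)$. All atoms of elements of $\Alg$ lie in $B_0$. Hence $t_0\in B_0$ and $\kappa\in\Alg$. The support of $h$ is bounded below, so for large $\alpha$
\[
e^{-\alpha t}(\delta_{t_0}*h)=c_0^{-1}\sum_{k\ge0}(e^{-\alpha t}\kappa)^{*k}\in\Alg.
\]
As $\Alg$ is an $L$-subalgebra, $h\in\Alg$.

\emph{Step 3: characters.} Given an admissible pair, choose Borel representatives with $|\theta_{jk}|\le1$ and define a bounded Borel function on $\bigcup_pB_p$ by
\[
\Theta(\pi(\ell,c))=\prod_{j=1}^nz_j^{-\ell_j}\prod_{i=1}^p\theta_{j_ik_i}(\xi_i).
\]
Almost every two tuples have no point $\xi_i$ in common and can be merged into one. Hence $\Theta(t+t')=\Theta(t)\Theta(t')$ almost everywhere with respect to the product of any two elements of $\mathcal A$. Since $L^1(\R)$ is an ideal,
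\[
\chi(\gamma+f)=\int\Theta\dd\gamma,\qquad\gamma\in\mathcal A,\ f\in L^1(\R),
\]
is a character of $\Alg$. It satisfies \eqref{eq:theta} and $\chi(\delta_{-\tau_j(b)})=z_j$. By Step~2, $\chi(d)\neq0$. Lemma~\ref{lem:char}(2) and \eqref{eq:det} give $\det(I-MU^0(z,\theta))\neq0$.

\emph{Step 4: the spectral radius.} For $\sigma\ge0$, replace $P_0$ by $P_0-\sigma\Ham^{-1}$. This changes $\mathbf G$ to $\mathbf G(\cdot+\sigma)$ and $q$ to $q+\sigma\Lambda$, and it preserves BIBO stability and independence. By Step~3, $1$ is not an eigenvalue of any $MU^\sigma(z,\theta)$. For $\zeta\in\T$, replacing $z$ by $(\bar\zeta z_+,\zeta z_-)$ multiplies $U^\sigma$ by $\zeta$. So $r(MU^\sigma(z,\theta))$ never equals one. It is continuous in $\sigma$ and tends to zero by Lemma~\ref{lem:halfplane}. Therefore it is less than one at $\sigma=0$, for every admissible pair.
\end{proof}

Independence can be achieved by a small perturbation that keeps most of each $E_{jk}$.

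\begin{lmm}\label{lem:dense}
For every small $\eps>0$ there is a diagonal $\hat\Lambda\in C^\infty$ with independent speeds such that $\|\hat\Lambda-\Lambda\|_\infty<\eps$ and $|E_{jk}\setminus\hat E_{jk}|<\eps$ for all $j,k$.
\end{lmm}
\begin{proof}
Choose finitely many disjoint compact intervals $J_i\subset(a,b)$, of total length greater than $b-a-\eps$, on each of which every $\lambda_j$ oscillates by less than $\eps/(4n)$. For fixed $i$, join the indices $j$ and $k$ if $J_i$ meets $E_{jk}$. Within a connected class of indices, the ranges $\lambda_j(J_i)$ fill an interval of length less than $\eps/4$. Hence there are smooth $\lambda_j^0$, constant on each $J_i$, with $\|\lambda_j^0-\lambda_j\|_\infty<\eps/2$ and with $\lambda_j^0=\lambda_k^0$ on $J_i$ whenever $J_i$ meets $E_{jk}$.

Take a compact nowhere dense set $F\subset\bigcup_iJ_i$ with $|F|>b-a-\eps$, and let
\[
F_{jk}=F\cap\{\lambda_j^0=\lambda_k^0\}\supset F\cap E_{jk}.
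\]
The function $\phi^0_{jk}$ takes finitely many values on $F_{jk}$. These values and the $\tau_j^0(b)$ generate a countable group $\Gamma=\{\gamma_1,\gamma_2,\dots\}$. Let $I_1,I_2,\dots$ be the components of $[a,b]\setminus F$. Let $\beta_l\ge0$ be smooth, positive exactly on $I_l$, and of integral one. We set
\[
\hat\lambda_j=\lambda_j^0+\sum_l\eps_{jl}\beta_l,
\]
with numbers $\eps_{jl}>0$ such that
\begin{enumerate}
\item[(a)] the series converge in $C^\infty$, with sums less than $\eps/2$;
\item[(b)] $\{\xi\in I_l:\hat\lambda_j(\xi)=\hat\lambda_k(\xi)\}$ is a null set for $j\neq k$;
\item[(c)] $\sum_{j,l}b_{jl}\eps_{jl}\notin\Gamma$ for every bounded nonzero family of integers $b_{jl}$.
\end{enumerate}
To obtain these, relabel the $\eps_{jl}$ as a sequence $(t_\nu)$ and choose its terms one after another. Property (a) holds if they are small enough. Property (b) excludes countably many values at each step, because only countably many level sets of $(\lambda_j^0-\lambda_k^0)/\beta_l$ have positive measure. For (c), take each $t_\nu$ outside the rational span of $\Gamma$ and its predecessors. Then
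\[
\delta_p=\min\Big\{\Big|\gamma_i-\sum_{\nu\le p}b_\nu t_\nu\Big| : i\le p,\ b\in\Z^p\setminus\{0\},\ |b_\nu|\le p\Big\}>0,
\]
and we require $t_\nu<2^{-\nu}\delta_p/p$ for all $\nu>p$. A relation violating (c) would give $\delta_p\le p\sum_{\nu>p}t_\nu<\delta_p$ for large $p$.

By (b), $\hat E_{jk}$ is the union of $F_{jk}$ and a null set. It remains to show that $\pi$ is injective. With the unit vectors $e_j$, associate to $(\ell,c)$ the step function
\[
f(\xi)=\ell+\sum_{i:\,\xi_i>\xi}(e_{j_i}-e_{k_i})\in\Z^n.
\]
It is constant on each $I_l$, and $\pi(\ell,c)\equiv\sum_{j,l}f_j(I_l)\eps_{jl}$ modulo $\Gamma$. By (c), $\pi(\ell,c)$ determines $f$ on the dense set $\bigcup_lI_l$, which contains $b$. Finally $f(b)=\ell$, and the jumps of $f$ determine $c$.
\end{proof}

\subsection{The main theorem}
To vary the speeds one at a time, we need $V^*P_1V$ to be diagonal. This can always be arranged. The matrix $P_1^{-1}\Ham^{-1}$ is self-adjoint for the inner product given by $\Ham^{-1}$. Gram--Schmidt orthogonalisation of the columns of $V$ in this inner product therefore mixes only columns with equal eigenvalues, and it preserves $C^1$ regularity. Afterwards $V^*P_1V=V^*\Ham^{-1}V\Lambda^{-1}$ is diagonal. Every real diagonal $\hat\Lambda$ close to $\Lambda$ then defines a Hamiltonian $\hat\Ham=(P_1V\hat\Lambda V^{-1})^{-1}$.

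\begin{dfntn}\label{def:robust}
Let $V^*P_1V$ be diagonal. The hBCS is \emph{robustly BIBO stable} if there is $\eps>0$ such that $(P_1,P_0,\hat\Ham,\hat W_B,W_C)$ is a BIBO stable hBCS whenever $\hat\Lambda\in C^1$ and $\|\hat\Lambda-\Lambda\|_\infty+\|\hat W_B-W_B\|<\eps$.
\end{dfntn}

Both this notion and $r_*$ refer to the chosen $V$. The choice matters if two speeds agree on an interval.

\begin{thrm}\label{thm:main}
Let an hBCS with arbitrary $P_0\in L^\infty$ satisfy Assumption~\ref{ass:diag}.
\begin{enumerate}
\item If $A$ has no eigenvalue in $\RHP$ and $r_*<1$, then the system is BIBO stable.
\item If the speeds are independent, then these two conditions are also necessary for BIBO stability.
\item If $V$ is chosen with $V^*P_1V$ diagonal, then, whatever the speeds, the two conditions are necessary and sufficient for robust BIBO stability.
\end{enumerate}
\end{thrm}
\begin{proof}
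Part (1) is Proposition~\ref{prop:suff} for a constant sequence. Part (2) follows from Propositions~\ref{prop:general} and \ref{prop:nec}. Sufficiency in (3) is again Proposition~\ref{prop:suff}.

Let the system be robustly BIBO stable. By Proposition~\ref{prop:general} there is no eigenvalue in $\RHP$. Fix a small $\eta>0$, and change $W_B$ so that $K$ is kept and $M$ becomes $(1+\eta)M$. Replace $\Lambda$ by the function $\hat\Lambda$ of Lemma~\ref{lem:dense}. The new system has the same $q$ and is BIBO stable for all small $\eps$. If $(z,\theta)$ is admissible for the original system and $\hat\theta_{jk}=1_{\hat E_{jk}}\theta_{jk}$, then $(z,\hat\theta)$ is admissible for the new one. The matrix $U^0(z,\hat\theta)$ is the same for both systems, so Proposition~\ref{prop:nec} gives
\[
(1+\eta)\,r\big(MU^0(z,\hat\theta)\big)<1.
\]
As $\eps\to0$, we have $\hat\theta\circ q\to\theta\circ q$ in $L^1$. Hence $r_*\le(1+\eta)^{-1}<1$.
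\end{proof}

We next specialise to the setting of \cite[Thm.~29]{SW}. Let $\mathbf U(s)=\diag(e^{-s|\tau_j(b)|})$.

\begin{crllr}\label{cor:uncoupled}
Let an hBCS satisfy Assumption~\ref{ass:diag} with $q=0$, that is, $P_0^D=0$.
\begin{enumerate}
\item It is BIBO stable if and only if $\inf_{s\in\RHP}|\det(I-M\mathbf U(s))|>0$.
\item We have $r_*=\max_{z\in\T^n}r(M\diag(z))$. If $r_*<\rho<1$, then the system is BIBO stable, and the entries of $(M\mathbf U)^k$ are transforms of measures of norm at most $C(k+1)^{(n-1)/2}\rho^k$.
\end{enumerate}
\end{crllr}
\begin{proof}
Part (1) follows from Theorem~\ref{thm:exp}, Lemma~\ref{lem:exp} and \eqref{eq:det}, since $\mathbf U(s)\to0$ as $\re s\to\infty$. In (2), $Y^0[\theta]=I$ gives the formula for $r_*$. Stability follows from (1), as $r(M\mathbf U(s))\le r_*$ by Lemma~\ref{lem:halfplane}. An entry of $(M\diag(z))^k$ is a homogeneous polynomial with at most $(k+1)^{n-1}$ terms, bounded on $\T^n$ by \eqref{eq:powers}. By Parseval's identity and the Cauchy--Schwarz inequality, the moduli of its coefficients sum to at most $C(k+1)^{(n-1)/2}\rho^k$. Substitute $z_j=e^{-s|\tau_j(b)|}$.
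\end{proof}

\begin{rmrk}
In this case $r_*$ is the Hale--Silkowski radius. It is at most $r((|M_{jk}|)_{j,k})$ and at most $\|M\|_{\ell^p\to\ell^p}$ for every $p$. So the first two conditions of \cite[Thm.~29]{SW} imply \eqref{eq:crit}, and all three are special cases of Corollary~\ref{cor:uncoupled}(1).
\end{rmrk}

\begin{xmpl}\label{ex:main}
Let $\mathsf J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
\begin{enumerate}
\item On $[0,1]$ take $n=2$, $P_1=I$, $P_0=\kappa\mathsf J$, $W_B=[I\ \ {-\gamma I}]$ and $W_C=[0\ \ I]$, where $\kappa\ge0$ and $0\le\gamma<1$. For $s\in\RHP$ the norm of a solution of \eqref{eq:ode} is nondecreasing, so $|N(s)v|\ge(1-\gamma)|v|$. By Lemma~\ref{lem:exp}, the system is exponentially stable for every $C^1$ Hamiltonian.

Let $\Ham=V=I$, so that $M=\gamma I$ and $q=-\kappa\mathsf J$. Then $\|U^0(z,\theta)\|\le e^\kappa$. The choice $z_j=1$, $\theta_{12}=\theta_{21}=i$ gives $U^0=e^{i\kappa\mathsf J}$, which has the eigenvalue $e^\kappa$. Hence $r_*=\gamma e^\kappa$. The system is always BIBO stable by Theorem~\ref{thm:exp}, but robustly so exactly when $\gamma e^\kappa<1$. If $\gamma e^\kappa>1$, then Lemma~\ref{lem:dense} provides smooth diagonal Hamiltonians with independent speeds and $r_*>1$. The resulting systems are not BIBO stable.

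\item Consider a Timoshenko beam on $[0,b]$ with all physical parameters equal to one:
\[
\partial_tx_1=\partial_\xi x_2-x_4,\quad\partial_tx_2=\partial_\xi x_1,\quad\partial_tx_3=\partial_\xi x_4,\quad\partial_tx_4=\partial_\xi x_3+x_1.
\]
The inputs are $x_2,x_4$ at $0$ and $x_1+kx_2$, $x_3+kx_4$ at $b$, with a damping constant $k>0$. The outputs are $x_1,x_3$ at $0$ and $x_2,x_4$ at $b$. The system is exponentially stable \cite[Ch.~9]{JZ}, and thus BIBO stable. In the variables $w=(x_1+x_2,x_3+x_4,x_1-x_2,x_3-x_4)$ both diagonal blocks of $q$ equal $\mathsf J/2$, and
\[
M=\begin{bmatrix}0&\frac{k-1}{k+1}I\\I&0\end{bmatrix}.
\]
So $r(MU^0)^2=\frac{|k-1|}{k+1}\,r(\Phi_-\Phi_+^{-1})$. As in (1), the last factor is at most $e^b$, with equality for $z_j=1$ and the weights $-i$ in the first block and $i$ in the second. The beam is therefore robustly BIBO stable if and only if $|k-1|<e^{-b}(k+1)$.
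\end{enumerate}
\end{xmpl}

\section{Systems without a diagonalisation}\label{sec:nondiag}
We now assume only $\Ham\in C^1$ and allow perturbations that move the eigenvectors. A single multiple speed then suffices to destroy BIBO stability. The proof uses a matrix form of the Rudin--Shapiro construction \cite{RS}.

\begin{prpstn}\label{prop:multiple}
Let $P_1,P_0,\Ham$ satisfy Assumptions~\ref{ass:class}(1) and \ref{ass:class}(2), with $\Ham\in C^1$. Suppose that $P_1\Ham(\xi_0)$ has a multiple eigenvalue for some $\xi_0\in[a,b]$. Then there are a Hamiltonian $\hat\Ham\in C^1$ and $\hat P_0\in L^\infty$, arbitrarily close to $\Ham$ in $W^{1,1}$ and to $P_0$ in $L^1$, for which no choice of $W_B$ and $W_C$ gives a BIBO stable hBCS.
\end{prpstn}
\begin{proof}
Let $J\subset[a,b]$ be a short compact interval of positive length containing $\xi_0$. Set $\hat P_0=0$ on $J$ and $\hat P_0=P_0$ elsewhere. By approximating $\Ham'$ in $L^1$, we find a $C^1$ Hamiltonian $\Ham_0$, close to $\Ham$ in $W^{1,1}$, that equals $\Ham(\xi_0)$ on $J$ and is a polynomial on either side of $J$.

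The diagonalisable matrix $B=P_1^{-1}\Ham(\xi_0)^{-1}$ acts as a real scalar $\lambda$ on some two-dimensional subspace $Z\subset\K^n$. With $\varsigma=\operatorname{sign}\lambda$, the matrix $\varsigma P_1$ defines an inner product on $Z$. Let $f_1,f_2$ be an orthonormal basis. Put $g_l=f_1$ for odd $l$, $g_l=(f_1+f_2)/\sqrt2$ for even $l$, and $\Pi_l=\varsigma g_lg_l^*P_1$. Then $\Pi_l$ is a projection, $P_1\Pi_l$ is self-adjoint, and $B\Pi_l=\Pi_lB=\lambda\Pi_l$.

Choose disjoint open intervals $I_1<I_2<\cdots$ in $J$ and functions $\beta_l\in C_c^\infty(I_l)$ of integral one. Define
\[
\hat\Ham^{-1}=\Ham_0^{-1}-\sum_l\eps_l\beta_lP_1\Pi_l,
\]
where $0<\eps_{l+1}\le\eps_l/4$ and the $\eps_l$ are so small that the series converges in $C^\infty$ to a small sum. The fundamental solution across $J$ is $e^{s|J|B}R(s)$, where
\[
R=\lim_kR_k,\qquad R_k=T_k\cdots T_1,\qquad T_l(s)=I-\Pi_l+e^{-s\eps_l}\Pi_l.
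\]
By Remark~\ref{rem:analytic} and Lemma~\ref{lem:char}(1), $e^{s|J|B}$ and the fundamental solutions on either side of $J$ are transforms of compactly supported measures. So are their inverses, by the formulas of Liouville and Cramer. If some hBCS with these coefficients were BIBO stable, Proposition~\ref{prop:general} would therefore give $R=\Lap\mu$ with a compactly supported finite measure $\mu$.

Restrict all matrices to the invariant subspace $Z$, on which the $\Pi_l$ are orthogonal projections, and let $\delta_k=\sum_{l>k}\eps_l$. The function $RR_k^{-1}$ is the transform of a measure, has norm at most $e^{\delta_k\max(0,-\re s)}$ and equals $I$ at $s=0$. By the Paley--Wiener--Schwartz theorem, this measure is carried by $[0,\delta_k]$. Its total mass is $I$.

On the other hand, $R_k$ is the transform of $2^k$ point masses, located at the subset sums of $\eps_1,\dots,\eps_k$. These points are more than $\delta_k$ apart. Each weight is a product of $k$ orthogonal projections onto lines that meet successively at the angle $\pi/4$, so it has norm $2^{-(k-1)/2}$. For each of the points $t$, the matrix $\mu([t,t+\delta_k])$ equals the weight at $t$. Hence the total variation of $\mu$ is at least $2^{(k+1)/2}$ for every $k$, a contradiction.
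\end{proof}

\begin{thrm}\label{thm:structural}
For an hBCS with $\Ham\in C^1$ the following are equivalent.
\begin{enumerate}
\item There is $\eps>0$ such that $(P_1,\hat P_0,\hat\Ham,\hat W_B,W_C)$ is a BIBO stable hBCS whenever $\hat\Ham\in C^1$ is self-adjoint, $\hat P_0\in L^\infty$ and
\[
\|\hat\Ham-\Ham\|_{W^{1,1}}+\|\hat P_0-P_0\|_{L^1}+\|\hat W_B-W_B\|<\eps.
\]
\item The eigenvalues of $P_1\Ham(\xi)$ are simple for every $\xi\in[a,b]$, the operator $A$ has no eigenvalue in $\RHP$, and
\[
\max_{z\in\T^n}r\Big(M\diag\big(z_je^{-\operatorname{sign}(\lambda_j)\int_a^bq_{jj}\dd\xi}\big)\Big)<1.
\]
\end{enumerate}
\end{thrm}
\begin{proof}
Simple eigenvalues and their spectral projections depend smoothly on the matrix. If all eigenvalues are simple, Assumption~\ref{ass:diag} can thus be satisfied. The sets $E_{jk}$ with $j\neq k$ are then empty, so the maximum in (2) is $r_*$.

Assume (2), and let a sequence of perturbed systems converge to the given one in the norms of (1). Define the $j$-th column of $V_\nu$ by applying the corresponding spectral projection of $P_1^{-1}\Ham_\nu^{-1}$ to the $j$-th column of $V$. For large $\nu$ this is a $C^1$ diagonalisation, with $V_\nu\to V$ in $W^{1,1}$ and $\Lambda_\nu\to\Lambda$ uniformly. Proposition~\ref{prop:suff} gives (1).

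Assume (1). The eigenvalues of $P_1\Ham$ are simple by Proposition~\ref{prop:multiple}, so $V^*P_1V$ is diagonal. By Proposition~\ref{prop:general}, $A$ has no eigenvalue in $\RHP$. Add small constants to the $\lambda_j$ so that the $\tau_j(b)$ become rationally independent. This changes $\Ham$ little in $C^1$ and does not change $r_*$. The new speeds are independent, with $F_{jk}=\emptyset$, and Proposition~\ref{prop:nec} gives $r_*<1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
\subsection{The three conjectures}
Conjecture~36 of \cite{SW} states that $\|M\|_{\ell^2\to\ell^2}<1$ forces some power of $M\mathbf U$ to have all row sums of total variations less than one. This is true by Corollary~\ref{cor:uncoupled}(2), already under the weaker condition $r_*<1$.

Conjectures~34 and 38 of \cite{SW} state that BIBO stability follows from strict dissipativity of the boundary conditions and from exponential stability, respectively. For $W_B=[W_1\ W_2]$, the former condition reads $W_1P_1^{-1}W_1^*>W_2P_1^{-1}W_2^*$. Both conjectures are false. The systems of Example~\ref{ex:main}(1) satisfy both hypotheses for every $C^1$ Hamiltonian. For $\kappa=0$ and $\Ham=I$, the proof of Proposition~\ref{prop:multiple} with $\Ham_0=I$ gives a counterexample with $n=2$, $P_0=0$ and $\hat\Ham\in C^\infty$, even when $\gamma=0$. For $\gamma e^\kappa>1$ there are counterexamples with smooth diagonal Hamiltonians. On the positive side, Conjecture~38 holds for the class in Theorem~\ref{thm:exp}.

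\subsection{Outlook}
Theorems~\ref{thm:main}(3) and \ref{thm:structural} decide robustness completely within their classes. For BIBO stability of one fixed system under Assumption~\ref{ass:diag}, one case remains: $r_*\ge1$, condition \eqref{eq:thin} fails, and the speeds are not independent. There our only exact criterion is Proposition~\ref{prop:general}. It would also be interesting to describe, in terms of $\Ham$ alone, when part (2) of that proposition holds in the absence of a diagonalisation.

\end{document}
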